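# Exact Decycling Numbers of Sparse Random Networks, and Smaller Sets that Destroy the $k$-Core

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the least number of nodes whose removal empties the $k$-core of a random network. Schmidt, Pfister and Zdeborová bounded this number from above by solving the dynamics of the CoreHD algorithm on the configuration model with bounded degrees. We prove a law of large numbers for the complete run of CoreHD, for every $k\ge2$ and every degree distribution with finite mean, and then go below it. For $k=2$, under an explicit condition on the degree distribution, we determine the optimum exactly and approach it arbitrarily closely in linear time. On the Erdős–Rényi graph of mean degree $c>1$, the optimal fraction for $k=2$ is at least $1-e^{-a}(1+a+a^2/2+a^3/8)$, where $a>0$ solves $e^a=c(1+a/2)$. Equality holds if and only if $c\le 2e/3$. Finally, whenever CoreHD removes a positive fraction of the nodes, a strictly smaller fraction suffices in two cases: when $k=2$ and degrees above three have positive density, and when $k\ge3$ and the graph is regular or Erdős–Rényi.

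## I. Introduction

Many spreading processes on networks follow a threshold rule: a node joins once enough of its neighbours have joined. A basic optimization problem is to start a complete cascade from as few nodes as possible.

The $k$-core of a graph $\mathcal G$ is what remains after repeatedly deleting nodes of degree less than $k$. If a node of degree $d$ has threshold $d-k+1$, a set starts a complete cascade exactly when its removal leaves an empty $k$-core. Such a set is called *contagious*, and we write $\mathrm{opt}_k(\mathcal G)$ for its least size.

For $k=2$ this is the decycling number, which on sparse random graphs also governs the removal of the giant component [1, 2]. Bau, Wormald and Zhou [3] determined it for random cubic graphs and bounded it for higher degrees (see also [4]). A preprint of Lichev and Mitsche [5] gives the fraction $1/3$ for degree four, and the asymptotics for large degree are in [6]. For degrees five to seven, the best proved upper bounds we know are those of Schmidt, Pfister and Zdeborová [7], who analysed the CoreHD algorithm of [8]. For Erdős–Rényi graphs there are cavity predictions [2, 9], but to our knowledge the exact value was not known for any fixed mean degree $c>1$.

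For $k\ge3$ there are bounds for expanders [10], cavity predictions for regular graphs [11], and the CoreHD bounds of [7]. Several heuristics do better than CoreHD in simulations [7, 11, 12], but they come without a proof.

### A. Summary of the contribution

The main theorem of [7] states that, for bounded degrees, CoreHD follows a piecewise nonlinear differential equation. Its proof is sketched there, using estimates valid away from the singularity at which the equation is stopped. We strengthen this theorem and the resulting bounds in three ways.

*The complete run of CoreHD.* Theorem 1 gives the limiting size of the output for every $k\ge2$ and every degree distribution with finite mean. The limit solves a linear system with reflection, which has no singularity.

*The exact optimum for $k=2$.* Under an explicit condition on the degrees, Theorem 2 replaces the upper bound by an exact formula, approached by a linear-time algorithm. Theorem 3 shows that on Erdős–Rényi graphs the formula holds precisely up to mean degree $2e/3\approx1.812$. This is our main result. It is an analogue for decycling of the Karp–Sipser theorem [13], in which leaf removal solves the matching and independent set problems up to mean degree $e$.

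*Smaller contagious sets.* Theorems 4 and 5 show that every positive CoreHD bound for regular and Erdős–Rényi graphs can be lowered, except the tight one for decycling cubic graphs. For $k=2$ the gain is explicit. For $k\ge3$ we prove that it is positive but do not evaluate it.

Section II treats CoreHD, Section III the exact optimum, and Section IV the improved bounds. The lemmas are proved in the Appendix.

## II. The analysis of CoreHD for arbitrary degrees

Throughout, $\mathcal G$ is drawn from the configuration model on $N$ nodes. The empirical degree distribution converges to $Q$, and the mean degree converges to $c=\sum_j jQ(j)\in(0,\infty)$. Limits and $o(N)$ terms are meant in probability.

Let $D$ have law $Q$, and let $D^*$ be the excess degree, with $\Pr(D^*=j-1)=jQ(j)/c$. The graph converges locally in probability to the Galton–Watson tree whose root has $D$ children and whose other nodes have $D^*$ children [14, Ch. 4]. If the second moment of the degrees is bounded, $\mathcal G$ is simple with probability bounded away from zero [15]. Our results therefore hold for random regular graphs and, by conditioning on the degrees, for $G(N,c/N)$.

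### A. Reduction to a process on half-edges

CoreHD repeatedly computes the $k$-core and removes a uniformly chosen node of largest degree in it. We call these nodes *seeds*. We run the algorithm while exposing the graph, using the clock of Janson and Luczak [16].

A half-edge is *live* until it is paired. A node is either *present* or *deleted*. The degree of a present node is its number of live half-edges, and the node is deleted as soon as this is below $k$. The live half-edges of deleted nodes form the *pool*. There are two rules.

- Whenever the pool is empty, a uniformly chosen present node of largest degree becomes a seed and is deleted.
- If $L>0$ half-edges are live, then at rate $L-1$ a half-edge of the pool is paired with a uniformly chosen other live half-edge.

When the pool is empty, the present nodes form the $k$-core of the graph without the seeds. Hence this process is CoreHD. Each live half-edge of a present node is paired at rate one.

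### B. The continuous limit

Let $\ell(t)=ce^{-2t}$. For $j\ge k$, the function $C_j$ will be the density of live half-edges at present nodes of degree at most $j$. Starting from $C_j(0)=\sum_{i=k}^j iQ(i)$, consider
$$
\begin{aligned}
X_j(t)&=C_j(0)+\int_0^t\big[j(C_{j+1}-C_j)-C_j-(k-1)C_k\big]\,ds,\\
\rho_j(t)&=\sup_{s\le t}\big(X_j(s)-\ell(s)\big)_+,\qquad C_j=X_j-\rho_j .
\end{aligned}\tag{1}
$$
Thus $C_j\le\ell$, and $\rho_j$ increases only when $C_j=\ell$. Put $h_j=C_j-C_{j-1}$, with $C_{k-1}=\rho_{k-1}=0$. A continuous solution is *admissible* if all $h_j\ge0$ and $j\int_0^\infty h_{j+1}\,dt\to0$ as $j\to\infty$.

### C. Rigorous analysis

**Lemma 1.** *Two admissible solutions with the same $\ell$, and possibly different initial values, satisfy*
$$\sup_j|C_j(t)-\tilde C_j(t)|\le e^{(k-1)t}\sup_j|C_j(0)-\tilde C_j(0)|.$$

**Theorem 1.** *For every $k\ge2$ and every $Q$ with finite mean, (1) has a unique admissible solution. The number of live half-edges at present nodes of degree $j$ at time $t$ is $h_j(t)N+o(N)$. The fraction of nodes that CoreHD takes as seeds converges to*
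$$\theta_{\rm HD}=\sum_{j\ge k}\frac{\rho_j(\infty)}{j(j+1)} .$$

*Proof.* Let $\ell^N$, $h_j^N$, $C_j^N$ be the counts of live half-edges, divided by $N$, that correspond to $\ell$, $h_j$, $C_j$. Let $N\rho^N_j(t)$ be the total degree of the seeds taken by time $t$ at a degree at most $j$.

A pairing changes $NC_j^N$ by $-k$ at a node of degree $k$, by $-1$ at a node of degree in $(k,j]$, and by $+j$ at a node of degree $j+1$. Hence $X_j^N:=C_j^N+\rho_j^N$ satisfies the first line of (1) up to a martingale. This martingale has $O(N)$ jumps of size $O(j/N)$, so it tends to zero uniformly. In the same way $\ell^N\to\ell$ uniformly on compact intervals.

Always $C_j^N\le\ell^N$. Equality holds just before each jump of $\rho_j^N$, and the jump is at most $j/N$. So the second line of (1) holds with error at most $j/N$.

Finally, $\int_0^\infty h^N_{j+1}dt$ is the compensator of the fraction of nodes that pass from degree $j+1$ to degree $j$. It is therefore at most $\Pr(D>j)+o(1)$, and $j\Pr(D>j)\to0$.

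Every subsequence has a further subsequence along which all these errors vanish almost surely. The integrands in (1) are bounded for each $j$. By the Arzelà–Ascoli theorem and a diagonal argument, the paths are precompact, and every limit point is an admissible solution. By Lemma 1 there is only one, so the process converges to it.

The fraction of seeds taken by time $t$ is
$$\sum_j\frac{\rho_j^N(t)-\rho_{j-1}^N(t)}{j}=\sum_j\frac{\rho_j^N(t)}{j(j+1)}.$$
This converges by dominated convergence. The fraction taken after time $t$ is at most $\ell^N(t)$, and we let $t\to\infty$. ∎

We record three consequences. First, $\rho_j-\rho_{j-1}$ is nondecreasing and
$$h_j'=j(h_{j+1}-h_j)-(\rho_j-\rho_{j-1})'.\tag{2}$$
Second, once $C_j=\ell$, all $h_i$ with $i>j$ vanish for ever, because degrees never increase.

Third, the half-edges that are live at time $t$ are paired uniformly. Regard each half-edge of the pool as a node of degree one. This gives a configuration model $\mathcal G_t$ with $\ell(t)N+o(N)$ half-edges. Its degrees converge in law and in mean, since uniform integrability is inherited from $\mathcal G$. If $s(t)$ is the limiting fraction of seeds taken after time $t$, then
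$$\mathrm{opt}_k(\mathcal G)\le(\theta_{\rm HD}-s(t))N+\mathrm{opt}_k(\mathcal G_t)+o(N).\tag{3}$$

While the largest degree is $d$ and $C_d=\ell$, we have $\rho_d'=\ell-(k-1)h_k$. Using the number of seeds as the time variable then turns (2) into the equations of [7]. These are stopped there at the first zero of $\ell-(k-1)h_k$, which for general $Q$ need not be the end of the run.

For example, take $k=3$, and put half of the half-edges on nodes of degree 3 and half on nodes of degree 12. The zero occurs at $t=0$. Yet the nodes of degree 12 induce a graph of mean degree 6, whereas a graph with empty 3-core has mean degree below 4. So linearly many seeds are needed.

## III. The exact decycling number

In this section $k=2$.

### A. Reduction to an assignment problem

Assign each edge to one of its ends, and let $m_v$ be the number of edges given to $v$. The *cost* of the assignment is $\sum_v f(m_v)$, where
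$$f(m)=\min\{2,(m-1)_+\}.$$
Allowing each retained node one free edge is the relaxation used by Zhou [9]. Here a node may also take a second edge, at half the price of its removal.

Let $\nu(\mathcal G)$ be the largest number of node-disjoint cycles. For each fixed $r$, only $o(N)$ nodes lie on cycles of length at most $r$, and at most $N/r$ disjoint cycles are longer. Hence $\nu(\mathcal G)=o(N)$.

**Lemma 2.** *Given an assignment of cost $W$ in any multigraph $\mathcal G$, remove the nodes with $m_v\ge3$ and run CoreHD on the rest. The resulting decycling set has size at most $W/2+\nu(\mathcal G)$.*

### B. A lower bound

The next lemma is a replica-symmetric bound in the sense of Franz and Leone [17]. Its proof uses the interpolation of Bayati, Gamarnik and Tetali [18], in the random-walk form due to Salez [19].

**Lemma 3.** *For every $Q$ with finite mean, $\mathrm{opt}_2(\mathcal G)/N$ converges to a constant $\theta(Q)$. If $Y_1,Y_2,\dots\in[0,1]$ are i.i.d. and independent of $D$, then*
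$$2\theta(Q)\ge\mathbb E\min\Big\{2,\ \sum_{i\le D}Y_i-\max_{i\le D}Y_i\Big\}-\frac c2\,\mathbb E\min\{Y_1,Y_2\},\tag{4}$$
*where an empty maximum is zero.*

Bernoulli variables give $\theta(Q)\ge\max_{p\in[0,1]}\Phi(p)$, where
$$\Phi(p)=\tfrac12\,\mathbb E f(\mathrm{Bin}(D,p))-\tfrac14cp^2 .$$

### C. The algorithm

We use a form of warning propagation. The message $0$ means that the sender can take the edge at no extra cost, and $1$ means that it would pay one unit.

> **Algorithm** (parameters $\varepsilon>0$ and $T\in\mathbb N$).
>
> 1. Mark each node independently with probability $\varepsilon$. Marked nodes always send $1$ along all their edges. All other messages start undetermined.
> 2. In each of $T$ rounds, update the message from each unmarked node $v$ along each of its edges $e$. Among the messages that entered $v$ along its other edges in the previous round, let $A$ be the number equal to $1$ and $B$ the number not equal to $0$. Send $1$ if $A\ge1$ and $B\le2$. Send $0$ if $B=0$ or $A\ge3$. Otherwise the message stays undetermined.
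> 3. An edge is *decided* by the end whose message was determined first, with ties broken arbitrarily. If that message is $0$, assign the edge to the sender. If it is $1$, assign the edge to the receiver. Assign undecided edges arbitrarily.
> 4. Apply Lemma 2.

By induction, $A$ never decreases and $B$ never increases, so a determined message never changes. For fixed $T$ the running time is linear, with the usual bucket implementation of CoreHD.

Call a node *settled* if it is unmarked, has no loop, and both messages on each of its edges are determined after round $T$. Let $n_v$ be the number of messages $1$ entering $v$. Let $r_v$ be the number of edges decided by $v$ that carry $1$ in both directions.

**Lemma 4.** *Every settled node satisfies $f(m_v)=f(n_v)-r_v$.*

Put $g(x)=\mathbb E x^{D^*}$ and $\Lambda(p,q)=g'(1-q)+(q-p/2)g''(1-q)$. We say that $Q$ satisfies **condition (U)** if no pair $0\le p<q\le1$ solves
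$$q=\Pr(\mathrm{Bin}(D^*,p)\le2)-g(1-q),\qquad\Lambda(p,q)\le1,\qquad p\,(1-\Lambda(p,q))=0.\tag{5}$$

**Theorem 2.** *If $Q$ has finite mean and satisfies (U), then*
$$\theta(Q)=\max_{p\in[0,1]}\Phi(p).$$
*For every $\eta>0$ there are $\varepsilon$ and $T$ for which the algorithm returns, with high probability, a decycling set of size at most $(\theta(Q)+\eta)N$.*

*Proof.* On the limiting tree, let $p_T$ be the probability that a message equals $1$ after $T$ rounds, and $q_T$ the probability that it is not $0$. The messages entering a node are independent, and so are the two messages on an edge. Splitting according to $B=1$ or $B=2$ gives $\Pr(A\ge1,B\le2)=p_T\Lambda(p_T,q_T)$. Hence
$$
\begin{aligned}
p_{T+1}&=\varepsilon+(1-\varepsilon)\,p_T\Lambda(p_T,q_T),\\
q_{T+1}&=\varepsilon+(1-\varepsilon)\big[\Pr(\mathrm{Bin}(D^*,p_T)\le2)-g(1-q_T)\big].
\end{aligned}
$$
Both sequences are monotone. They converge to a fixed point with $\varepsilon\le p^\varepsilon\le q^\varepsilon$, and the first equation gives $(1-\varepsilon)\Lambda(p^\varepsilon,q^\varepsilon)<1$.

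Let $(p,q)$ be a limit point as $\varepsilon\to0$. If $p<q$, then $q>0$, so $\Lambda$ is continuous near $(p,q)$ and (5) holds. Condition (U) therefore forces $p=q$.

By Lemma 4, the cost of the assignment is at most
$$\sum_vf(n_v)-\#\{\text{edges carrying }1\text{ in both directions}\}+\sum_{v\text{ unsettled}}(2+\deg v).$$
By local convergence, the first two terms together equal $2\Phi(p_T)N+o(N)$. At most $(\varepsilon+2c(q_T-p_T))N+o(N)$ nodes are unsettled. By uniform integrability of the degrees, the last term divided by $N$ tends to zero when we let $N\to\infty$, then $T\to\infty$, and then $\varepsilon\to0$ along the chosen sequence.

By Lemma 2, the relative size of the output is at most $\Phi(p)$ in this limit. Together with Lemma 3, this gives $\theta(Q)\le\Phi(p)\le\max\Phi\le\theta(Q)$. ∎

### D. Evaluating the results

**Lemma 5.** *Condition (U) holds in the following two cases.*

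*(a) $Q$ is Poisson with mean $c\le2e/3$.*

*(b) $Q$ is supported on $\{0,2,3,4\}$, $M:=3Q(3)+4Q(4)>0$, and $\gamma:=4Q(4)/M\le\gamma_*:=(\sqrt3-1)/2$.*

**Theorem 3.** *Let $c>1$, and let $a>0$ be the unique positive solution of $e^a=c(1+a/2)$. The limit $\theta$ of $\mathrm{opt}_2(G(N,c/N))/N$ satisfies*
$$\theta\ge1-e^{-a}\Big(1+a+\frac{a^2}2+\frac{a^3}8\Big),\tag{6}$$
*with equality if and only if $c\le2e/3$.*

*Proof.* With $u=cp$ we have $2\Phi=\mathbb Ef(\mathrm{Po}(u))-u^2/(2c)$. Its derivative in $u$ is $u[e^{-u}(1+u/2)-1/c]$, and the bracket is strictly decreasing. So the maximum is at $u=a$, and $a/c=e^{-a}(a+a^2/2)<1$. Substituting
$$\mathbb Ef(\mathrm{Po}(a))=2-e^{-a}(2+2a+a^2/2),\qquad 1/c=e^{-a}(1+a/2)$$
shows that $\max\Phi$ is the right side of (6). Theorem 2 and Lemma 5(a) give equality for $c\le2e/3$.

Now let $c>2e/3$, which means $a>1$. In (4), let $Y$ equal $1$ with probability $(a-\delta/2)/c$, equal $1/2$ with probability $\delta/c$, and equal $0$ otherwise. The subtracted term is $a^2/(2c)+\delta^2/(8c)$.

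The first term is $\mathbb EV(I,J)$, for independent $I\sim\mathrm{Po}(a-\delta/2)$ and $J\sim\mathrm{Po}(\delta)$. Here $V(i,j)$ is the minimum in (4) for $i$ ones and $j$ halves:

| | $i=0$ | $i=1$ | $i=2$ | $i\ge3$ |
|---|---|---|---|---|
| $j=0$ | $0$ | $0$ | $1$ | $2$ |
| $j=1$ | $0$ | $1/2$ | $3/2$ | $2$ |
| $j=2$ | $1/2$ | $1$ | $2$ | $2$ |

Differentiation in $\delta$ acts on $V$ as $\mathcal L=\nabla_j-\frac12\nabla_i$, where $\nabla$ denotes a forward difference. The table gives $\mathcal LV(i,0)=0$ and $\mathcal L^2V(i,0)=\frac14\mathbf 1\{i\in\{0,2\}\}$. So the right side of (4) exceeds $2\max\Phi$ by
$$\frac{\delta^2}8\Big[e^{-a}\Big(1+\frac{a^2}2\Big)-\frac1c\Big]+O(\delta^3)=\frac{\delta^2}{16}\,e^{-a}a(a-1)+O(\delta^3).$$
This is positive for small $\delta>0$. ∎

At $c=1.5$ the exact value is $0.0133\ldots$. It lies between the cavity estimate $0.0125$ and the Min-Sum simulation $0.0135$ reported in [2], so that estimate is too low.

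*Example: degrees at most four.* In the setting of Lemma 5(b), differentiation gives $\Phi'(p)=\frac12Mp\,[1+\gamma-(1+2\gamma)p]$. Hence
$$\theta(Q)=\frac{M(1+\gamma)^3}{12(1+2\gamma)^2}.\tag{7}$$
For cubic graphs, $M=3$ and $\gamma=0$, and we recover the value $1/4$ of [3].

## IV. Improving CoreHD

In both improvements we interrupt CoreHD, finish more cheaply on $\mathcal G_t$, and apply (3).

### A. Decycling

Define
$$R(\gamma)=\sqrt{1+2\gamma^2}\,e^{-2\sqrt2\arctan(\sqrt2\gamma)},\qquad
\Xi(\gamma)=\frac{2+\gamma+R(\gamma)}{36}-\frac{(1+\gamma)^3}{12(1+2\gamma)^2}.$$
Along the solution of (1), write $M=\sum_{j\ge3}h_j$ and $\gamma=h_4/M$.

**Theorem 4.** *Let $k=2$, let $Q$ have finite mean, and suppose that $\theta_{\rm HD}>0$ and $Q(j)>0$ for some $j\ge4$. Then $\theta(Q)<\theta_{\rm HD}$. More precisely, at every time when $C_4=\ell$ and $0<\gamma\le\gamma_*$,*
$$\theta(Q)\le\theta_{\rm HD}-M\,\Xi(\gamma).\tag{8}$$

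*Proof.* Since $\theta_{\rm HD}>0$, we have $C_d=\ell$ at some time for some $d$. From then on (1) gives
$$(\ell-C_d)'=-2(\ell-C_d)-M+\rho_d'.$$
As $\rho_d'=0$ whenever $C_d<\ell$, the equality $C_d=\ell$ persists, and $\rho_d'=M$. While the largest degree is $d\ge3$, we thus have
$$h_j'=j(h_{j+1}-h_j)\quad(j<d),\qquad h_d'=-dh_d-M,\qquad M'=-2M-2h_3.\tag{9}$$
Since $M'\ge-4M$, the integral of $e^{dt}M$ would diverge for $d\ge4$. So $h_d$ reaches zero in finite time, and the first time $\tau$ with $C_4=\ell$ is finite.

Next, $h_4(\tau)>0$. Indeed, $h_4'\ge-4h_4$ before $\tau$, which settles the case $Q(4)>0$. Otherwise let $j\ge5$ be least with $Q(j)>0$. For small $t$ we have $C_{j-1}<\ell$, and (2) makes $h_{j-1},\dots,h_4$ positive in turn.

For $d=4$, equation (9) reads
$$\gamma'=-(1+2\gamma^2),\qquad M'=-(4-2\gamma)M.$$
So $\gamma$ decreases continuously to zero, and a state $(M,\gamma)$ evolves to $(MR(\gamma),0)$. In this stage seeds are taken at rate $M/4$, while $M(2+\gamma)/12$ decreases at rate $3M/4$. In the last stage, $d=3$, seeds are taken at rate $M/3$ and $M'=-4M$. From the state $(M,\gamma)$, CoreHD therefore still takes
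$$s=\frac13\Big(\frac{M(2+\gamma)}{12}-\frac{MR}6\Big)+\frac{MR}{12}=\frac{M(2+\gamma+R)}{36}.$$
When $\gamma\le\gamma_*$, formula (7) applies to $\mathcal G_t$, and (3) gives (8).

Finally, $R=1-4\gamma+9\gamma^2-12\gamma^3+O(\gamma^4)$. This gives $\Xi(\gamma)=\gamma^3/4+O(\gamma^4)$, which is positive for small $\gamma>0$. ∎

We have $\Xi(\gamma_*)=0.003016\ldots$. Table I evaluates (8) at $\gamma=\gamma_*$ by solving the linear equations (9). The new bounds are lower than the earlier proved bounds. They remain above the values that the weak-neighbor heuristic of [7] reaches in simulations.

| degree | [3, 4] | CoreHD [7] | $\gamma(\tau)$ | $M$ at $\gamma_*$ | **bound (8)** | cavity [11] |
|---|---|---|---|---|---|---|
| 5 | .4731 | .41105 | .462 | 1.220 | **.4074** | .3785 |
| 6 | .5289 | .46063 | .441 | 1.038 | **.4575** | .4227 |
| 7 | .5717 | .50060 | .433 | .922 | **.4978** | .4602 |

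*Table I. Upper bounds on the decycling fraction of random regular graphs, rounded to the digits shown. The last column is a non-rigorous prediction of the optimum.*

### B. Higher cores

Preferring seeds that start large cascades is the idea behind the greedy heuristics of [7, 11]. We use a version that can be analysed: removing one node of a path of degree-$k$ nodes deletes the whole path.

**Lemma 6.** *Let $k,K\ge3$ and $b=K(k-2)+1$. There is a constant $B_0=B_0(k,K)$ with the following property. Let $\pi=kQ(k)/c>0$ and $\varphi(x)=\Pr(\mathrm{Bin}(D^*,x)\ge k-1)$. For $\varepsilon\in(0,1)$, put $\sigma=\frac12\varepsilon c\,\pi^K(k-1)^{K-2}$. If*
$$\varphi(x)-x<\frac\sigma c\,(b+1)(1-\varepsilon)^{B_0}x^b\qquad\text{for all }x\in(0,1],$$
*then $\mathrm{opt}_k(\mathcal G)\le\sigma N+o(N)$.*

Below, a log-concave sequence is understood to have no internal zeros. The sequence $(j!\,Q(j))_{j\ge k}$ is log-concave for both regular and Poisson degrees.

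**Lemma 7.** *If $(j!\,Q(j))_{j\ge k}$ is log-concave, then $w_j(t)=(j-1)!\,h_j(t)$, $j\ge k$, is a log-concave sequence for every $t$.*

**Theorem 5.** *Let $k\ge3$, let $(j!\,Q(j))_{j\ge k}$ be log-concave, and suppose that $\theta_{\rm HD}>0$. Then there is $\theta'<\theta_{\rm HD}$ such that $\mathrm{opt}_k(\mathcal G)\le\theta'N$ with high probability.*

*Proof.* Some $\rho_d$ is not identically zero. So there is a time $t_0$ with $s(t_0)>0$ after which $h_j=0$ for all $j>d$. For $t\ge t_0$, the function $\varphi$ of the graph $\mathcal G_t$ is the polynomial
$$\varphi_t(x)=\frac1{\ell(t)}\sum_{j=k}^d h_j(t)\Pr(\mathrm{Bin}(j-1,x)\ge k-1).$$

Let $t'\ge t$ and $x=e^{-(t'-t)}$. Without the seeding term, (2) describes independent thinning of half-edges, and it would give $\sum_jh_j(t')=\ell(t)\,x\,\varphi_t(x)$. By variation of constants, the seeding term lowers this sum by an amount between $0$ and $d\,s(t)$. The sum is at most $\ell(t')=\ell(t)x^2$, so
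$$\varphi_t(x)-x\le\frac{d\,s(t)}{\ell(t)\,x}\qquad(0<x\le1).\tag{10}$$
Moreover $x\varphi_t(x)=O(x^k)=o(x^2)$ as $x\to0$. Hence $C_d<\ell$ at all large times, and $t_*=\inf\{t:s(t)=0\}$ is finite. At time $t_*$ we have $C_d=\ell$. So $\varphi_*:=\varphi_{t_*}$ satisfies $\varphi_*(1)=1$, and $\varphi_*(x)\le x$ by (10).

We claim that $\varphi_*(x)<x$ on $(0,1)$. Differentiation gives
$$\varphi_*'(x)=\frac{x^{k-2}P(1-x)}{(k-2)!\,\ell(t_*)},\qquad P(y)=\sum_{i\ge0}w_{k+i}(t_*)\frac{y^i}{i!}.$$
By Lemma 7, the sequence $\big(\sum_iw_{j+i}\,y^i/i!\big)_{j\ge k}$ is log-concave for $y>0$, because convolution preserves log-concavity. Its first three terms are $P,P',P''$, so $P$ is a log-concave function. Hence $\varphi_*'$ is strictly log-concave on $(0,1)$ and takes the value $1$ at most twice there. An interior zero $x_0$ of $\varphi_*(x)-x$ would give three such points: $x_0$ itself and, by Rolle's theorem, one on each side. This proves the claim.

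Also $(k-1)h_k(t_*)/\ell(t_*)=\varphi_*'(1)\ge1$. So the parameter $\pi$ of $\mathcal G_t$ is bounded away from zero near $t_*$.

Fix $K$ with $b+1\ge8d$, and $\eta\in(0,1)$ with $(1-\eta)^{b+1}\ge1/2$. Let $t\uparrow t_*$. We apply Lemma 6 to $\mathcal G_t$, with $\ell(t)$ in place of $c$ and with $\sigma=s(t)/2>0$. The corresponding $\varepsilon$ tends to zero.

- On $(0,1-\eta]$ we eventually have $\varphi_t(x)<x$. This follows from the claim, the uniform convergence $\varphi_t\to\varphi_*$, and the uniform bound $\varphi_t(x)=O(x^2)$.
- On $[1-\eta,1]$ the right side in Lemma 6 is at least $2(1-\varepsilon)^{B_0}d\,s(t)/(\ell(t)x)$. This eventually exceeds the bound (10).

So $\mathrm{opt}_k(\mathcal G_t)\le s(t)N/2+o(N)$ for some $t<t_*$. By (3), we may take $\theta'=\theta_{\rm HD}-s(t)/4$. ∎

## V. Conclusion

CoreHD has a deterministic limit for every degree distribution with finite mean. On regular and Erdős–Rényi graphs this limit, when positive, can be beaten except for the decycling of cubic graphs. For $k=2$ the optimum is given by a one-variable formula whenever (U) holds, and on Erdős–Rényi graphs the formula is exact up to $c=2e/3$ and no further. We do not determine the optimum beyond that point, nor for $k\ge3$. A natural next question is whether the earlier stages of CoreHD can also be replaced by exactly solvable problems.

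## Appendix: Proofs

### 1. Proof of Lemma 1

All the functions in (1) are Lipschitz. Put $\delta_j=C_j-\tilde C_j$. Where $\delta_j>0$, we have $\tilde C_j<\ell$, so $\tilde\rho_j'=0$ and reflection can only decrease $\delta_j$. The case $\delta_j<0$ is symmetric. Hence, almost everywhere,
$$|\delta_j|'\le j(|\delta_{j+1}|-|\delta_j|)+(k-1)|\delta_k|.$$
Let $\mu_J=\max_{j\le J}|\delta_j|$. At a maximizing index $j<J$, the first term is nonpositive. At $j=J$, it is at most $J(h_{J+1}+\tilde h_{J+1})$. Gronwall's inequality gives
$$\mu_J(t)\le e^{(k-1)t}\Big(\mu_J(0)+J\int_0^\infty(h_{J+1}+\tilde h_{J+1})\,ds\Big).$$
Now let $J\to\infty$. ∎

### 2. Proof of Lemma 2

Let $n_2$ and $n_3$ count the nodes with $m_v=2$ and $m_v\ge3$, so that $W=n_2+2n_3$. The *excess* of a 2-core is its number of edges minus its number of nodes. It is nonnegative. After the first removals it is at most $n_2$, since each remaining edge is assigned to a node with $m_v\le2$.

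The excess never increases during CoreHD. Indeed, deleting $r$ nodes from a graph of minimum degree at least two deletes at least $r$ edges.

Consider a step that removes $v$ from the current core $H$. Call it *exceptional* if $v$ has a loop or $H-v$ has a tree component. Such a tree sends at least two edges to $v$. So in either case some cycle disappears entirely from the core, and there are at most $\nu(\mathcal G)$ exceptional steps.

In any other step $\deg v\ge3$, since otherwise $H$ is a union of cycles. Removing $v$ lowers the number of edges minus nodes by $\deg v-1\ge2$. The trimming that follows deletes only leaves, and so leaves this number unchanged. There are thus at most $n_2/2$ such steps. ∎

### 3. Proof of Lemma 3

Salez [19, Theorem 1] proves the following. Suppose that a multigraph parameter is additive over disjoint unions, and that its increments under adding an edge $uv$ are uniformly bounded and form a conditionally negative semidefinite matrix. Then, under our assumptions on the degrees, its value on $\mathcal G$ divided by $N$ converges to a constant depending only on $Q$.

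Adding $uv$ raises $\mathrm{opt}_2$ by one if $u$ and $v$ lie in a common tree of every maximum induced forest. Otherwise it leaves $\mathrm{opt}_2$ unchanged. This relation is symmetric and transitive, so its matrix is a sum of all-one blocks and is positive semidefinite. Hence the theorem applies to $-\mathrm{opt}_2$.

To prove (4), consider systems in which each half-edge is paired, carries a *field* $y\in[0,1]$, or is unused. A configuration selects a set $S$ of nodes, and at most one half-edge at each node outside $S$. A half-edge is *covered* if it is selected or its node is in $S$. The energy is the sum of

- $2|S|$,
- the number of edges with neither half covered, and
- the fields on the uncovered half-edges.

Let $F\in[0,2N]$ be the least energy. Then $F(\mathcal G)\le2\,\mathrm{opt}_2(\mathcal G)$: take a minimum decycling set as $S$, root the remaining trees, and let each node select the half-edge towards its parent.

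For an unused half-edge $i$, let $F_i$ be the least energy subject to covering $i$, and put $x_i=\min\{1,F_i-F\}$. Pairing $i$ with $j$ raises $F$ by exactly $\min\{x_i,x_j\}$. Placing a field $y$ on $i$ raises it by exactly $\min\{x_i,y\}$.

Let $H$ be the total number of half-edges. Let $E(m,r)$ be the expectation of $F$ with $m$ uniformly placed edges and $r$ uniformly placed i.i.d. fields distributed as $Y_1$. Put $e_Y=\mathbb E\min\{Y_1,Y_2\}$. Given such a system with $u\ge2$ unused half-edges, let $I,J$ be independent and uniform among them. Then
$$\mathbb E\min\{x_I,x_J\}-2\,\mathbb E\min\{x_I,Y_1\}+e_Y=\int_0^1\big(\Pr(x_I>y)-\Pr(Y_1>y)\big)^2dy\ge0 .$$
Conditioning on $I\ne J$ changes the first term by at most $1/u$. Therefore
$$E(m,r+1)\le\tfrac12\big[E(m+1,r)+E(m,r)\big]+\frac{e_Y}2+\frac1{2u}.\tag{11}$$

Start from $(0,H-L)$, where $L=\lceil N^{2/3}\rceil$. At each step decrease $r$ by one, and increase $m$ by one with probability $1/2$. The number of unused half-edges is a simple random walk started at $L$. Stop when $r=0$ or when this walk falls to $L/2$. By Kolmogorov's inequality, the latter has probability $O(N^{-1/3})$.

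Sum (11) along the stopped walk, and use $E(m,0)\le\mathbb EF(\mathcal G)$ and $F\le2N$. This gives
$$E(0,H)-L\le E(0,H-L)\le\mathbb EF(\mathcal G)+He_Y/2+O(N^{2/3}).$$
With a field on every half-edge the nodes decouple, so $E(0,H)/N$ converges to the first term of (4). ∎

### 4. Proof of Lemma 4

Let $\mathcal I$ be the set of edges decided by $v$. Let $n$ be the number of other edges on which $v$ receives $1$. Then
$$m_v=n+\#\{e\in\mathcal I:v\text{ sends }0\},\qquad n_v=n+\#\{e\in\mathcal I:v\text{ receives }1\}.$$
If $\mathcal I$ is empty, the claim follows. Otherwise choose $e\in\mathcal I$ whose outgoing message is determined earliest, say in round $t$. All incoming messages on $\mathcal I$ are still undetermined after round $t-1$. Consider the values $A,B$ that determine the message on $e$ in round $t$.

- If $B=0$, then $\mathcal I=\{e\}$, $n=0$, and $v$ sends $0$ on $e$. So $m_v,n_v\le1$ and $r_v=0$, and both sides vanish.
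- If $A\ge3$, then $n\ge3$ and $v$ sends $0$ on all of $\mathcal I$. So $r_v=0$, and both sides equal $2$.
- If $A\ge1$ and $B\le2$, then $n\ge1$ and $n+|\mathcal I|-1\le B\le2$. So $v$ sends $1$ on all of $\mathcal I$. Hence $m_v=n$ and $n_v=n+r_v\le3$, and both sides equal $n-1$. ∎

### 5. Proof of Lemma 5

In each case suppose that a pair $p<q$ solves (5).

**(a)** Put $u=cp$, $w=cq$ and $\delta=w-u>0$. Then
$$\frac wc=e^{-u}\Big(1+u+\frac{u^2}2\Big)-e^{-w},\qquad ce^{-w}\Big(1+w-\frac u2\Big)\le1,\tag{12}$$
with equality in the second relation if $u>0$. The first relation gives $w/(1-e^{-w})\le c$. The left side is increasing and exceeds $1.815>2e/3$ at $w=1.34$. So $\delta\le w<1.34$.

Eliminating $c$ from (12) gives $\Gamma(u)\le0$, where
$$\Gamma(x)=1+\frac{3x}2+\delta-\frac{e^\delta-1}{\delta}\Big(1+x+\frac{x^2}2\Big).$$
In our range, $(e^\delta-1)/\delta\le1+\delta/2+\delta^2/6+\delta^3/16$. It follows that $\Gamma(0)>0$. At $u_1=1-\delta/2-\delta^2/10>0$ the same bound gives
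$$\Gamma(u_1)\ge\delta^2\Big(\frac1{120}-\frac\delta{480}\Big)+\delta^4\Big(\frac9{200}-\frac{59\delta}{9600}-\frac{19\delta^2}{4800}-\frac{\delta^3}{3200}\Big)>0 .$$
Since $\Gamma$ is concave, $u>u_1$.

Thus equality holds in (12), and $y:=w-1>\delta/2-\delta^2/10>0$. The assumption $c\le2e/3$ now reads $\delta\ge3e^y-3-y$. But
$$3e^y-3-y\ge2y+\tfrac32y^2>\delta+\delta^2\Big[\tfrac32\Big(\tfrac12-\tfrac\delta{10}\Big)^2-\tfrac15\Big]>\delta ,$$
because $\frac32(0.366)^2>\frac15$. This is a contradiction.

**(b)** Nodes of degree two replace $g(x)$ by a convex combination of $g(x)$ and $x$, which does not change the solutions of (5). So we may take $g(x)=(1-\gamma)x^2+\gamma x^3$. Put
$$z=1-q,\qquad\delta=q-p>0,\qquad\alpha=1+2\gamma,\qquad\beta=1-\gamma+3\gamma z.$$
Then $\Lambda=1-\gamma+\alpha z+\beta\delta$, and the first relation in (5) is $\gamma p^3=zq(1+\gamma z)$.

If $p=0$, then $\Lambda=2(1-\gamma)+6\gamma z-3\gamma z^2>1$, which is excluded. So $\Lambda=1$, that is, $\beta\delta=\gamma-\alpha z$. In particular $\gamma>0$ and $z<\gamma/\alpha$.

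It follows that $\gamma(q^3-p^3)=q(\gamma-\alpha z)=q\beta\delta$. Dividing by $q\delta$ gives $\Psi=0$, where
$$\Psi=1-4\gamma+6\gamma z+3\gamma\delta-\gamma\delta^2/q .$$
For $\gamma\le1/4$ this is impossible, since $\delta\le q$.

For $1/4\le\gamma\le\gamma_*$, substitute $z=(\gamma-\beta\delta)/\alpha$ and $\beta=(1+\gamma+\gamma^2-3\gamma\beta\delta)/\alpha$. This gives
$$\Psi=\frac{1-2\gamma-2\gamma^2}{\alpha}\Big(1-\frac{3\gamma\delta}\alpha\Big)+\gamma\delta^2\Big(\frac{18\gamma\beta}{\alpha^2}-\frac1q\Big).$$
The first term is nonnegative, because $\gamma\le\gamma_*$. For the second, note that $\beta q>(1-\gamma^2)/\alpha$. The function $18\gamma(1-\gamma^2)-\alpha^3$ is concave and is positive at both $1/4$ and $\gamma_*$. So the second term is positive, and $\Psi>0$, a contradiction. ∎

### 6. Proof of Lemma 6

Mark each path of $K$ nodes of degree $k$ independently with probability $\varepsilon$, and remove one node from each marked path. By local convergence, this removes at most $\sigma N+o(N)$ nodes.

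Consider the tree in which every node has $D^*$ children and the root has one extra edge towards a parent. The *top* of a path is its node closest to the root. Define the *free* nodes as the smallest set satisfying this rule: a node is free if it is the top of a marked path, or if fewer than $k-1$ of its children are not free. By induction, a free node is outside the $k$-core after the removals.

Let $x$ be the probability that the root is not free. Then $\varphi(x)$ is the probability that at least $k-1$ of its children are not free, and this event contains the event that the root is not free.

Count the paths of $K$ degree-$k$ nodes with top at the root, according to whether the root is an end of the path. Their expected number is
$$\pi^K(k-1)^{K-1}+(K-2)\binom{k-1}2\pi^K(k-1)^{K-3}=\tfrac12\pi^K(k-1)^{K-2}(b+1).$$
The nodes of such a path $\mathcal P$ have $b$ children off the path. Consider the event that

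- $\mathcal P$ is marked,
- no other marked path has its top on $\mathcal P$, and
- none of these $b$ children is free.

Given $\mathcal P$, this event has probability at least $\varepsilon(1-\varepsilon)^{B_0}x^b$, where $B_0$ bounds the number of other paths with top on $\mathcal P$. On this event, working upwards, no node of $\mathcal P$ below the root is free. So the root has $k-1$ children that are not free, and is itself free. These events are disjoint for different $\mathcal P$. Hence
$$\varphi(x)-x\ge\frac\sigma c\,(b+1)(1-\varepsilon)^{B_0}x^b ,$$
and the hypothesis forces $x=0$.

Freeness is certified by a finite subtree. By local convergence, only $o(N)$ nodes therefore remain in the $k$-core, and we remove these as well. ∎

### 7. Proof of Lemma 7

Suppose first that the initial degrees are bounded. The largest $d$ with $h_d>0$ is then nonincreasing in time, so there are finitely many stages. Within a stage $C_{d-1}<\ell$, so no seeds of degree below $d$ are taken. By (2), $u_j=e^{jt}w_j$ satisfies $u_j'=e^{-t}u_{j+1}$ for $j<d$, and $u_d$ is nonincreasing.

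Approximate this triangular system by Euler steps of length $\delta$. Each step replaces $u_j$ by $u_j+\delta e^{-t}u_{j+1}$ and then lowers $u_d$ to its true value. The first operation is a convolution with a two-term sequence. The second lowers the last term. Both preserve log-concavity, and so do pointwise limits and multiplication by $e^{-jt}$.

For unbounded degrees, delete at time zero all nodes of degree above $J$, putting their half-edges in the pool. The proof of Theorem 1 is unchanged. It gives an admissible solution with the same $\ell$ and truncated initial data, to which the bounded case applies. By Lemma 1, these solutions converge to the original one as $J\to\infty$. ∎
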